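\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lf}{\mathcal{L}^f}
\newcommand{\est}{\hat{\ell}^f}
\newcommand{\T}{\intercal}
\newcommand{\dif}{\,\mathrm{d}}

\title{A Short Proof of Lower Bounds on Lengthscale Estimators\\ for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pramanick and Karvonen recently proved lower bounds on the maximum likelihood and cross-validation estimators of the Gaussian kernel lengthscale, for a fixed function observed without noise at arbitrary points of an interval.
Their proof uses two-sided estimates of the Gram determinant for one estimator and of the posterior variance for the other.
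We give a short proof that treats both estimators at once and needs neither estimate.
It compares the posterior variances at two lengthscales directly, by the Schwarz lemma for an entire function with many zeros.
The result is one non-asymptotic inequality, from which every case of their theorem follows.
It also removes a factor of four from the bound for cross-validation: if the function lies in the Hilbert space of the kernel with lengthscale $\ell$, the lower limit of either estimator is at least $\ell$.
\end{abstract}

\section{Introduction}

A Gaussian process (GP) model turns finitely many values of a function into predictions with error bars.
When the covariance is the Gaussian kernel
\begin{equation}\label{eq:kernel}
  K_\ell(x,y) = \exp\bigg(-\frac{(x-y)^2}{2\ell^2}\bigg), \qquad x,y\in\R,
\end{equation}
the width of the error bars is very sensitive to the lengthscale $\ell>0$.
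In practice $\ell$ is fitted to the data, often by maximum likelihood (ML) or leave-one-out cross-validation (CV).
Pramanick and Karvonen~\cite{PK} showed that, for a fixed response function on $[-1,1]$, fast decay of the Fourier transform forces both estimators to be large, wherever the observations are placed.
This article gives a simpler proof of their theorem.

\subsection{Related work}

For data drawn from a GP, estimation of the parameters of the Gaussian kernel has been studied in~\cite{LohLam,QBL}, among other works.
Xu and Stein~\cite{XuStein} considered deterministic data given by monomials.
Karvonen~\cite[Section~2.3]{Karvonen2023} observed that the ML and CV objectives have a common form, and reduced lower bounds on the estimators to upper bounds on ratios of posterior variances.
Both~\cite{PK} and the present article follow this reduction.
The required bound for the Gaussian kernel was left open in~\cite[Section~4.2]{Karvonen2023}.

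The proof in~\cite{PK} estimates the numerator and denominator of each ratio separately.
For ML it uses Floater's bounds on the Gram determinant~\cite{Floater}, which come from a recursion of multiple integrals and a divided difference identity.
Related determinant bounds~\cite{BosDeMarchi} and interpolation error bounds~\cite{Yarotsky} had been derived from the Harish-Chandra--Itzykson--Zuber integral.
For CV it uses the variance bounds of Karvonen and Suzuki~\cite{KS}, which rest on effective asymptotics for Laguerre polynomials and Markov's inequality for polynomial coefficients.
The gap between these upper and lower variance bounds costs a factor of four in the lengthscale.

Our tools are classical.
The power series description of the Gaussian reproducing kernel Hilbert space (RKHS) can be found in~\cite{SHS,Minh} and is also the starting point of~\cite{KS}.
The integral form of its norm is that of the Bargmann--Fock space~\cite{Bargmann}.
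Dividing an entire function by its zeros, to show that it is much smaller on a small circle than on a large one, is a standard form of the Schwarz lemma, familiar from transcendence theory~\cite{Waldschmidt}.
We have not found these tools used to compare posterior variances at different lengthscales.

\subsection{Our contributions}

Let $\Hs_\ell$ be the RKHS of $K_\ell$.
Throughout, $\est(X_n)$ stands for either the ML or the CV estimator computed from the values of $f\colon\R\to\R$ on $X_n$; the definitions are in Section~\ref{sec:prelim}.
We prove the following strengthened form of~\cite[Theorem~1.1]{PK}.

\begin{theorem}\label{th:main}
Fix $\delta>0$ and let the estimators be computed over $[\delta,\infty)$.
For each $n$, let $X_n$ be an arbitrary set of $n$ distinct points in $[-1,1]$.
\begin{enumerate}
\item[(i)] If $f\in\Hs_\ell$, then
\[
  \liminf_{n\to\infty}\est(X_n)\ge\ell .
\]
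\item[(ii)] If $\hat f\in L^2(\R)$ is supported in $[-B,B]$ for some $B>0$, then
\[
  \est(X_n)\ge(1-o(1))\bigg(\frac{2\log n}{B^2}\bigg)^{1/2}.
\]
\item[(iii)] If $|\hat f(\omega)|\le M\exp(-a|\omega|^\gamma)$ for some $a,M>0$ and $\gamma>2$, then
\[
  \est(X_n)\ge(1-o(1))\bigg(\frac{2\log n}{B^2}\bigg)^{\frac{\gamma-2}{2\gamma}},
  \quad\text{where}\quad B=(2a)^{-1/(\gamma-2)}.
\]
\end{enumerate}
The bounds are uniform in $X_n$.
They are also uniform in $f$ when $\|f\|_\ell$ is bounded in~(i), when $B$ is fixed and $\|\hat f\|_{L^2(\R)}$ is bounded in~(ii), and when $a$, $M$ and $\gamma$ are fixed in~(iii).
\end{theorem}

In~\cite{PK} the CV bound in~(i) is $\ell/4$.
The numerical experiments there suggest $\ell$, and Theorem~\ref{th:main} confirms this lower bound.
The theorem also implies the detailed versions with explicit constants in~\cite[Theorems~3.7--3.9]{PK}; see Remark~\ref{rem:constants}.

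The idea of the proof is as follows.
The posterior variance at $x$ is the largest value of $h(x)^2$ among functions $h$ of unit norm that vanish at the observation points.
An extremal function for lengthscale $\alpha$ is a Gaussian weight times an entire function.
We keep the entire function and replace the weight by that of a shorter lengthscale $\beta$.
This changes the value at $x$ by a bounded factor, while the zeros make the norm exponentially small in the number of observations.
Hence the variance for $\beta$ is exponentially larger than that for $\alpha$.
The size of neither variance is needed.

\section{Setting and preliminaries}\label{sec:prelim}

This section fixes notation and recalls the standard facts that we use.

\subsection{Gaussian processes}

Let $Y\subset[-1,1]$ be finite and $x\in[-1,1]\setminus Y$.
Write $K_\ell(Y)$ for the Gram matrix on $Y$, and $K_\ell(x,Y)$ and $f(Y)$ for the vectors $(K_\ell(x,y))_{y\in Y}$ and $(f(y))_{y\in Y}$.
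Given the data $f(Y)$, a zero-mean GP with covariance~\eqref{eq:kernel} has posterior mean and variance
\begin{align*}
  \mu_{\ell,f}(x\mid Y)&=K_\ell(x,Y)^\T K_\ell(Y)^{-1}f(Y),\\
  V_\ell(x\mid Y)&=1-K_\ell(x,Y)^\T K_\ell(Y)^{-1}K_\ell(x,Y).
\end{align*}
For empty $Y$ these are $0$ and $1$.
The variance is positive because $K_\ell$ is strictly positive-definite.

Let $X_n=\{x_1,\ldots,x_n\}$.
Both estimators minimise an objective of the form
\begin{equation}\label{eq:objective}
  \Lf(\ell\mid X_n)=\sum_{i=1}^n\bigg[\frac{(f(x_i)-\mu_{\ell,f}(x_i\mid Y_i))^2}{V_\ell(x_i\mid Y_i)}+\log V_\ell(x_i\mid Y_i)\bigg].
\end{equation}
The choice $Y_i=X_n\setminus\{x_i\}$ defines the CV objective.
The choice $Y_i=\{x_1,\ldots,x_{i-1}\}$ gives the usual ML objective
\[
  f(X_n)^\T K_\ell(X_n)^{-1}f(X_n)+\log\det K_\ell(X_n),
\]
because a joint Gaussian density is the product of its successive conditional densities.
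In both cases $|Y_i|\ge i-1$.
As in~\cite{PK}, the estimator $\est(X_n)$ is any minimiser of~\eqref{eq:objective} over $[\delta,\infty)$, and is $\infty$ if there is none.

\subsection{Reproducing kernel Hilbert spaces}

We use two descriptions of $\Hs_\ell$, the RKHS of $K_\ell$ on $\R$.
The first serves only to bound the norm of the response function.
Let $\hat f(\omega)=(2\pi)^{-1/2}\int_\R f(x)e^{-\mathrm{i}\omega x}\dif x$.
By~\cite[Theorem~10.12]{Wendland}, $\Hs_\ell$ consists of the continuous real $f\in L^2(\R)$ for which
\begin{equation}\label{eq:fourier}
  \|f\|_\ell^2=\frac{1}{\sqrt{2\pi}\,\ell}\int_\R|\hat f(\omega)|^2e^{\ell^2\omega^2/2}\dif\omega<\infty .
\end{equation}
A function specified through its Fourier transform is always taken to be continuous.

For the second description, put $\varphi_\ell(x)=e^{-x^2/(2\ell^2)}$, so that $K_\ell(x,y)=\varphi_\ell(x)\varphi_\ell(y)e^{xy/\ell^2}$.
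Then $\Hs_\ell$ consists of the functions $\varphi_\ell g$, where $g(z)=\sum_{k\ge0}c_kz^k$ has real coefficients and
\begin{equation}\label{eq:series}
  \|\varphi_\ell g\|_\ell^2=\sum_{k=0}^\infty k!\,\ell^{2k}c_k^2<\infty ;
\end{equation}
see~\cite{SHS,Minh}.
Indeed, every such $g$ is entire, and~\eqref{eq:series} defines a Hilbert space.
This space contains $K_\ell(\cdot,y)$, with coefficients $\varphi_\ell(y)y^k/(k!\,\ell^{2k})$, and the inner product of this function with $\varphi_\ell g$ is $\varphi_\ell(y)g(y)$.
These properties characterise the RKHS.

For any entire function $g(z)=\sum_{k\ge0}c_kz^k$, Parseval's identity gives
\[
  I_g(r):=\frac1{2\pi}\int_0^{2\pi}|g(re^{\mathrm{i}\theta})|^2\dif\theta=\sum_{k=0}^\infty|c_k|^2r^{2k}.
\]
In particular, $I_g$ is non-decreasing on $[0,\infty)$.
Since $k!=\int_0^\infty t^ke^{-t}\dif t$, we can write~\eqref{eq:series} as
\begin{equation}\label{eq:fock}
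  \|\varphi_\ell g\|_\ell^2=\int_0^\infty I_g(\ell\sqrt t\,)\,e^{-t}\dif t .
\end{equation}

\subsection{Bounds and equivalences}

Let $P$ be the orthogonal projection of $\Hs_\ell$ onto the span of $\{K_\ell(\cdot,y):y\in Y\}$.
The normal equations show that $Pf=\mu_{\ell,f}(\cdot\mid Y)$ for $f\in\Hs_\ell$.
By the reproducing property, the \emph{residual} $u=K_\ell(\cdot,x)-PK_\ell(\cdot,x)$ satisfies
\begin{equation}\label{eq:residual}
  u|_Y=0\quad\text{and}\quad u(x)=\|u\|_\ell^2=V_\ell(x\mid Y).
\end{equation}
Moreover $\langle f,u\rangle_\ell=f(x)-(Pf)(x)$, so the Cauchy--Schwarz inequality gives the usual error bound
\begin{equation}\label{eq:error}
  (f(x)-\mu_{\ell,f}(x\mid Y))^2\le\|f\|_\ell^2\,V_\ell(x\mid Y)\quad\text{for all }f\in\Hs_\ell .
\end{equation}

\section{Main results}\label{sec:main}

We first compare the posterior variances at two lengthscales and deduce a non-asymptotic bound on the estimators.
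The three parts of Theorem~\ref{th:main} then follow by choosing one parameter in that bound.

\begin{lemma}\label{lem:compare}
Let $0<\beta<\alpha$ and $\varepsilon=1-\beta/\alpha$.
If $Y\subset[-1,1]$ has $m\ge0$ points and $x\in[-1,1]\setminus Y$, then
\[
  \log\frac{V_\alpha(x\mid Y)}{V_\beta(x\mid Y)}\le\frac{5}{\varepsilon\beta^2}-\varepsilon m .
\]
\end{lemma}

\begin{proof}
Abbreviate $V_\ell=V_\ell(x\mid Y)$, and let $u=\varphi_\alpha g$ be the residual for lengthscale $\alpha$.
Since $g$ vanishes on $Y$, we have $g(z)=q(z)\prod_{y\in Y}(z-y)$ with $q$ entire.
Each factor satisfies $|z|-1\le|z-y|\le|z|+1$, and $I_q$ is non-decreasing.
Hence, whenever $r\ge0$ and $R\ge r+2$,
\begin{equation}\label{eq:schwarz}
  I_g(r)\le(r+1)^{2m}I_q(R)\le\bigg(\frac{r+1}{R-1}\bigg)^{2m}I_g(R)\le\bigg(\frac{r+2}{R}\bigg)^{2m}I_g(R).
\end{equation}

Put $T=4/(\varepsilon\beta^2)$.
For $t\ge0$, take $r=\beta\sqrt t$ and $R=\alpha\sqrt{t+T}$.
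By the Cauchy--Schwarz inequality,
\[
  (r+2)^2=\beta^2\big(\sqrt t+\sqrt{\varepsilon T}\,\big)^2\le\beta^2(1+\varepsilon)(t+T)=(1+\varepsilon)(1-\varepsilon)^2R^2\le e^{-\varepsilon}R^2 .
\]
Thus~\eqref{eq:schwarz} applies and gives $I_g(\beta\sqrt t\,)\le e^{-\varepsilon m}I_g(\alpha\sqrt{t+T}\,)$.
Integrating against $e^{-t}$ and using~\eqref{eq:fock} and~\eqref{eq:residual}, we get
\[
  \|\varphi_\beta g\|_\beta^2\le e^{T-\varepsilon m}\int_T^\infty I_g(\alpha\sqrt s\,)\,e^{-s}\dif s\le e^{T-\varepsilon m}\|u\|_\alpha^2=e^{T-\varepsilon m}V_\alpha .
\]

So $h=\varphi_\beta g$ lies in $\Hs_\beta$.
It vanishes on $Y$, so~\eqref{eq:error} gives $h(x)^2\le\|h\|_\beta^2V_\beta$.
Since $|x|\le1$,
\[
  V_\alpha^2=u(x)^2\le g(x)^2\le e^{1/\beta^2}h(x)^2\le e^{1/\beta^2+T-\varepsilon m}\,V_\alpha V_\beta .
\]
Divide by $V_\alpha V_\beta$ and note that $1/\beta^2+T\le5/(\varepsilon\beta^2)$.
\end{proof}

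\begin{theorem}\label{th:finite}
Let $n\ge2$ and $\alpha>0$.
If $f\in\Hs_\alpha$, then both estimators satisfy
\begin{equation}\label{eq:finite}
  \est(X_n)\ge\alpha\Bigg(1-\sqrt{\frac{2\|f\|_\alpha^2+10\delta^{-2}}{n-1}}\,\Bigg).
\end{equation}
\end{theorem}

\begin{proof}
Let $\beta=\est(X_n)$.
We may assume that $\beta<\alpha$, so that $\varepsilon=1-\beta/\alpha\in(0,1)$.
Then $\alpha>\beta\ge\delta$, and minimality gives $\Lf(\beta\mid X_n)\le\Lf(\alpha\mid X_n)$.
The first term of each summand in~\eqref{eq:objective} is non-negative at $\beta$ and, by~\eqref{eq:error}, at most $\|f\|_\alpha^2$ at $\alpha$.
Lemma~\ref{lem:compare} and $|Y_i|\ge i-1$ therefore yield
\[
  0\le\Lf(\alpha\mid X_n)-\Lf(\beta\mid X_n)\le n\|f\|_\alpha^2+\frac{5n}{\varepsilon\delta^2}-\varepsilon\,\frac{n(n-1)}2 .
\]
Multiplying by $2\varepsilon/n$ and using $\varepsilon<1$ gives $\varepsilon^2(n-1)\le2\|f\|_\alpha^2+10\delta^{-2}$, which is~\eqref{eq:finite}.
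\end{proof}

\subsection{Bounded subsets of $\Hs_\ell$}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Take $\alpha=\ell$ in~\eqref{eq:finite}.
The right-hand side does not depend on the points and tends to $\ell$ uniformly on bounded subsets of $\Hs_\ell$.
\end{proof}

\subsection{Bandlimited functions}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
By~\eqref{eq:fourier},
\begin{equation}\label{eq:growth}
  \|f\|_\alpha^2\le\frac A\alpha\exp\bigg(\frac{B^2\alpha^p}2\bigg)\quad\text{for all }\alpha>0,
\end{equation}
with $p=2$ and $A=\|\hat f\|_{L^2(\R)}^2/\sqrt{2\pi}$.
Set $\alpha_n=(2B^{-2}\log n)^{1/p}$.
Then $\|f\|_{\alpha_n}^2\le An/\alpha_n=o(n)$, so~\eqref{eq:finite} gives
\begin{equation}\label{eq:rate}
  \est(X_n)\ge(1-o(1))\,\alpha_n ,
\end{equation}
where the $o(1)$ term depends only on $n$, $A$, $B$, $p$ and $\delta$.
\end{proof}

\subsection{Power exponential Fourier transform}

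\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
The step from~\eqref{eq:growth} to~\eqref{eq:rate} is valid for every $p>0$.
It therefore suffices to verify~\eqref{eq:growth} with $p=2\gamma/(\gamma-2)$ and $B=(2a)^{-1/(\gamma-2)}$.
The quantity $\alpha^2\omega^2/2-a|\omega|^\gamma$ is non-positive if $|\omega|\ge B\alpha^{2/(\gamma-2)}$.
Otherwise it is at most $\alpha^2\omega^2/2\le B^2\alpha^p/2$.
Hence
\[
  |\hat f(\omega)|^2e^{\alpha^2\omega^2/2}\le M^2e^{-a|\omega|^\gamma}e^{B^2\alpha^p/2}
\]
for all $\omega$, and~\eqref{eq:fourier} gives~\eqref{eq:growth} with $A=M^2(2\pi)^{-1/2}\int_\R e^{-a|\omega|^\gamma}\dif\omega$.
\end{proof}

\begin{remark}\label{rem:constants}
Theorem~3.7 of~\cite{PK} is the uniform version of~(i), with $\ell/4$ for CV.
Theorems~3.8 and~3.9 there concern the function classes in~(ii) and~(iii) and hold for large $n$.
In our notation, their lower bounds are asymptotic to $c\,2^{1/p-1}\alpha_n$ for ML and $c\,\alpha_n/16$ for CV, where $0<c<1$.
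Since $p\ge2$, both coefficients of $\alpha_n$ are less than one, so~\eqref{eq:rate} implies these theorems as well.
\end{remark}

\section{Discussion}

All of the lower bounds come from Lemma~\ref{lem:compare}.
The observation points enter it only as $m$ zeros of an entire function in the closed unit disc, which explains why their geometry plays no role.
Because~\eqref{eq:finite} is explicit in $\delta$, Theorem~\ref{th:main} remains true if the search interval is $[\delta_n,\infty)$ with $n\delta_n^2\to\infty$.

We have not tried to optimise the error term in~\eqref{eq:finite}.
For fixed $f$ and $\alpha$ it is of order $n^{-1/2}$ for both estimators, whereas for ML the determinant bounds give order $n^{-1}$~\cite[proof of Lemma~3.3]{PK}.
Our argument gives no upper bounds on the estimators.
It is also univariate, since an entire function of several variables that vanishes at a point need not have a linear factor.

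\end{document}
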